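# How fast can unlabeled data make self-training converge? A sharp one-hidden-layer lower bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Wang, Liu, Chen and Xiong (2022) gave a linear convergence rate for self-training a one-hidden-layer ReLU network. Their rate is a constant plus a term of order $1/\sqrt M$, where $M$ counts the unlabeled samples. We determine how far such a rate can be improved. The inputs are $d$-dimensional Gaussians with unknown covariance. An algorithm reaches the $N$ labeled inputs through forward and backward passes, and it may do anything with the unlabeled ones. Near the ground truth, the best factor by which the generalization error can shrink per pass is

$$1-\Big(1-\frac{N_0}{N}\Big)\Big(1-\frac dM\Big).$$

Here $N_0$ is explicit, and is of order $Kd$ for a well-conditioned network with $K$ neurons. A modified self-training method attains this factor, and no coordinate-free algorithm beats it. For arbitrary adaptive randomized algorithms, the same lower bound holds with $M+d$ in place of $M$.

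## 1 Introduction

Iterative self-training alternates two steps. The current network labels a pool of unlabeled inputs, and a new network is fitted to these pseudo labels together with the true ones. Zhang et al. (2022) analyzed this loop for $K$ ReLU neurons and isotropic Gaussian inputs. Their Theorem 2 assumes a nearby initial model and about $K^3d$ labels. It states that each round multiplies the distance to the ground truth by at most a constant times $1+O(1/\sqrt N)+O(1/\sqrt M)$. They give no lower bound.

Two choices must be made before one can ask for the best possible rate. The first is the unit of time. A round may contain any number of gradient steps, so we count forward and backward passes on the labeled data. All work on the unlabeled data is free.

The second choice is what the learner knows. If the inputs are isotropic, it can generate unlabeled samples itself, and the optimal rate cannot depend on $M$. Zhang et al. justify isotropy by whitening, which is a task for which unlabeled data are useful. We therefore let the covariance be unknown, and we also solve the isotropic case.

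**Contributions.**

**1. A lower bound for all adaptive algorithms.** The bound assumes no linear-span or smoothness condition on the algorithm. It holds for a number of passes proportional to $d$, and for every initial error below a dimension-free radius.

**2. A self-training method with a matching rate.** The optimal contraction of the distance per pass is of order $\sqrt{N_0/N}+\sqrt{d/M}$, and we find it exactly. The constant term in the rate of Zhang et al. can be removed, but neither square root can be improved.

**3. A sharp number of labels for local convergence.** Linear convergence is possible once $N>N_0$ and $M>d$. For $N<N_0$, no amount of unlabeled data gives it.

### 1.1 Related works

**Self-training and network recovery.** Oymak and Gulcu (2020), Wei et al. (2020) and Wu, Yang and Sun (2026) study the statistical effect of pseudo labels. Zhong et al. (2017) and Jagatap and Hegde (2018) give local recovery guarantees for one-hidden-layer networks, the latter with $O(dK^2\log K)$ labels.

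**Preconditioning from a sample.** This idea underlies the methods of Shamir, Srebro and Zhang (2014) and Pilanci and Wainwright (2016). Chen, Ding and Fang (2026) use unlabeled data to accelerate SGD. The closest earlier results concern linear least squares. Lacotte and Pilanci (2020) find the optimal factor $d/M$ for a Gaussian sketch of size $M$, and Pedregosa and Scieur (2020) find $d/N$ for isotropic data. Both optimize over linear-span methods. For a linear model, the conjugate gradient rate with two samples can be read from the spectral edges of Wachter (1980).

**Lower bounds beyond linear spans.** Celentano, Montanari and Wu (2020) and Montanari and Wu (2024) prove that approximate message passing is optimal among first-order methods. They assume a design with independent entries, Lipschitz updates and a bounded number of steps. Simchowitz (2018), Braverman et al. (2020) and Chewi et al. (2023) treat arbitrary adaptive queries to one symmetric matrix. Our deflation lemma is modeled on the Wishart lemma of Braverman et al., and our Gaussian conditioning follows Bolthausen (2014). We know of no earlier sharp rate over all adaptive algorithms that accounts for unlabeled data.

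Section 2 sets up the problem, Section 3 states the theorems, and Section 4 evaluates the rate. The proofs are in the Appendix.

## 2 Formalizing the Convergence Rate: Notation, Formulation, and Algorithm

**Model and assumptions.** The labeled inputs $x_1,\dots,x_N$ and the unlabeled inputs $\tilde x_1,\dots,\tilde x_M$ are independent draws from $\mathcal N(0,\Sigma)$. They form the rows of $X$ and $\tilde X$. The labels are $y_n=g(W^*;x_n)$, where

$$g(W;x)=\frac1K\sum_{j=1}^K\max\{w_j^Tx,0\}.$$

Fix a $K\times K$ matrix $G\succ0$. An *instance* is a triple $(\Sigma,W^*,W^{(0)})$ with $\Sigma\succ0$ and $W^{*T}\Sigma W^*=G$, chosen before the data are drawn. Its initial error is $\varepsilon=\|W^{(0)}-W^*\|_\Sigma$, where $\|\Delta\|_\Sigma^2=\operatorname{tr}(\Delta^T\Sigma\Delta)$.

The generalization error of a predictor is $I(\hat g)=\mathbb E_x(\hat g(x)-g(W^*;x))^2$. By Cauchy–Schwarz,

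$$I(g(W;\cdot))\le \|W-W^*\|_\Sigma^2/K.\tag{1}$$

We let $d\to\infty$ with $N/d$ and $M/d$ fixed, up to rounding. Constants $c,C,\varepsilon_0$ may depend on these ratios, on $G$ and on the target rate.

**Problem formulation.** An algorithm receives $W^{(0)}$, the labels and $\tilde X$. In a *pass of width $k$*, it chooses $W\in\mathbb R^{d\times k}$ and sees $XW$. It then chooses $F\in\mathbb R^{N\times k}$ and sees $X^TF$. Each choice is an arbitrary measurable function of the past and of private randomness. After $T$ passes it outputs $\hat g(x)=h(\hat W^Tx)$, with $\hat W\in\mathbb R^{d\times k}$ and $h$ arbitrary.

A gradient step on any network with $k$ first-layer neurons costs one pass, whatever the depth, loss or mini-batch. The model therefore covers the algorithm of Zhang et al. with any weights, momentum and pseudo-labeling rule.

An algorithm is *coordinate-free* if the following holds for every data set and every invertible $S$. Replacing each input $x$ by $Sx$, and $W^{(0)}$ by $S^{-T}W^{(0)}$, changes the output in law to $\hat g(S^{-1}\cdot)$.

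**The label threshold.** Let $a=\mathbf 1\{W^{*T}x>0\}\in\{0,1\}^K$ be the activation pattern. Its probabilities $p_a>0$ depend only on $G$. Maximizing over proper linear subspaces $\Lambda\subset\mathbb R^K$, define

$$\alpha_0=\max_\Lambda\frac{K-\dim\Lambda}{\mathbb P(a\notin\Lambda)},\qquad N_0=\alpha_0d,\qquad \beta=\frac{N_0}N,\qquad \rho(\beta,\gamma)=\gamma+(1-\gamma)\beta.\tag{2}$$

**Table 1: Balanced Self-Training**, with parameters $\eta>0$ and $\beta'\in(\beta,1)$

> **(S1)** Keep the labeled samples whose preactivations under $W^{(0)}$ all have absolute value at least $\eta$ and whose pattern $a_n$ under $W^{(0)}$ is nonzero. Let $N_a$ count the kept samples with pattern $a$. Compute the weights $\omega_a$ of Lemma 1 for the nonzero patterns, with $c_a=\beta'N_a/d$. Set $W^{(-1)}=W^{(0)}$, $Q=\sum_a\omega_aaa^T$ and
> $$\hat f(W)=\frac12\sum_{n\text{ kept}}\frac{\omega_{a_n}}{N_{a_n}}\big(a_n^TW^Tx_n-Ky_n\big)^2.$$
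>
> **(S2)** Give each unlabeled input the hidden-layer pseudo label $\tilde z_m=W^{(t)T}\tilde x_m$.
>
> **(S3)** Let the student $W^+$ minimize
> $$\langle\nabla\hat f(W^{(t)}),W\rangle+\frac1{2M}\sum_m\|Q^{1/2}(W^T\tilde x_m-\tilde z_m)\|^2.$$
>
> **(S4)** Let the next teacher $W^{(t+1)}$ minimize $\hat f$ over the affine hull of $W^{(t-1)},W^{(t)},W^+$. Return to (S2).

This method is coordinate-free. Each round needs one backward product for the gradient and the forward product $XW^+$. Hence $W^{(t)}$ costs $t+1$ passes of width $K$. The student is a Kronecker-preconditioned step, in the spirit of Martens and Grosse (2015).

## 3 Theoretical results

### 3.1 Informal key theoretical findings

**1. The effects of the two data sets multiply.** At the optimal rate, each pass removes the fraction $(1-N_0/N)(1-d/M)$ of the error.

**2. Only the labeled data pay for the width.** The labeled term is of order $Kd/N$, while the unlabeled term is $d/M$ for every $K$.

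**3. The $1/\sqrt M$ law has a limited range.** The distance contracts by $\sqrt\rho$ per pass. This is of order $\sqrt{d/M}$ while $d<M\le N/\alpha_0$. For larger $M$, it approaches $\sqrt{N_0/N}$ at speed $1/M$.

### 3.2 Formal theory of the lower bound

*Takeaways of Theorem 1:* No use of the unlabeled data sustains a contraction faster than $\rho(\beta,\gamma)$ per pass.

**Theorem 1.** *Consider any of the following cases:*

- *(i) the algorithm is arbitrary, and $\gamma=d/(M+d)$;*
- *(ii) the algorithm is coordinate-free, $M\ge d$, and $\gamma=d/M$;*
- *(iii) the algorithm is arbitrary, only instances with $\Sigma=I$ are allowed, $M$ is unrestricted, and $\gamma=0$.*

*Fix $\rho_-\in(0,1]$ with $\rho_-<\rho(\beta,\gamma)$. There are $c,C,\varepsilon_0>0$ such that the following holds for all large $d$, all $k,T\ge1$ with $kT\le cd$, and all $\varepsilon\in(0,\varepsilon_0]$. For every algorithm making $T$ passes of width $k$, some instance with initial error $\varepsilon$ satisfies*

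$$\mathbb P\big(I(\hat g)\le u\,\rho_-^T\,\varepsilon^2\big)\le Cu\qquad\text{for all }u>0.$$

If $N<N_0$, case (iii) allows $\rho_-=1$, so the error stays at a constant fraction of $\varepsilon^2$. If $M=0$, case (i) gives $\rho=1$. Thus, with unknown covariance, unlabeled data are necessary for any dimension-free linear rate. Some restriction on $kT$ is needed, because $d$ forward products reveal $X$.

### 3.3 Formal theory of achieving the optimal rate

*Takeaways of Theorem 2:* Balanced self-training attains the rate of case (ii), uniformly over the covariance.

**Theorem 2.** *Let $N/d>\alpha_0$ and $M/d>1$, and fix $\rho_+\in(\rho(\beta,d/M),1)$. There are parameters $\eta,\beta'$ and constants $c,C,\varepsilon_0>0$ with the following property. Uniformly over instances with $\varepsilon\le\varepsilon_0$, with probability $1-o(1)$,*

$$\|W^{(t)}-W^*\|_\Sigma^2\le C\rho_+^t\varepsilon^2+Ce^{-c/\varepsilon^2}\qquad\text{for all }t\ge0.$$

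*The last term is absent if $\varepsilon\le c/\sqrt{\log d}$.*

By (1), the two theorems determine the optimal local rate of coordinate-free algorithms. For arbitrary algorithms they determine it to within $d^2/M^2$.

In the isotropic model of Zhang et al., Theorem 2 can be run on simulated unlabeled data with $M/d$ as large as desired. With case (iii), this shows that the optimal contraction of the distance in that model is exactly $\sqrt{N_0/N}$ per pass.

### 3.4 The main proof idea

We follow two subspaces in whitened coordinates. The subspace $\mathcal W$ contains the weight vectors that the algorithm has produced. The larger subspace $\mathcal G$ also contains its gradients, regarded as weight vectors. Let $v$ and $v'$ be the squared distances from the target to $\mathcal W$ and to $\mathcal G$.

The labeled data limit the gradients. A supermartingale shows, roughly, that $v'\ge\beta v$, whatever the past queries were.

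The unlabeled data limit how well a gradient can be turned into a weight vector, since this conversion requires $\Sigma^{-1}$. The remaining uncertainty about $\Sigma$ keeps its Wishart form after every query. As a result, the next value of $v$ is at least about $\gamma v+(1-\gamma)v'$. The two limits together give $\rho v$.

## 4 Numerical values of the rate

**Proposition 1.** *Let $\kappa^2$ be the condition number of $G$. Then $K\le\alpha_0\le\pi\kappa K$. If $G$ is diagonal, then $\alpha_0=K/(1-2^{-K})$.*

The table lists $\sqrt\rho$, the optimal contraction of the distance per pass. The entries are computed from (2) and are not experimental.

| | $M=2d$ | $M=10d$ | $M=100d$ | $\Sigma$ known |
|---|---|---|---|---|
| $N=2N_0$ | 0.87 | 0.74 | 0.71 | 0.71 |
| $N=10N_0$ | 0.74 | 0.44 | 0.33 | 0.32 |
| $N=100N_0$ | 0.71 | 0.33 | 0.14 | 0.10 |

## 5 Conclusion

The optimal local rate per pass is $1-(1-N_0/N)(1-d/M)$, and a form of self-training attains it. Three questions remain:

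- For algorithms that exploit the coordinates, we have not closed the gap between $M$ and $M+d$.
- Exact convergence in Theorem 2 needs an initial model that is independent of the data and within $c/\sqrt{\log d}$ of the truth. This is more than Zhang et al. assume.
- A mini-batch step counts as a pass, so Theorem 1 bounds the number of steps but not the number of epochs.

# Appendix

## A Overview of the proof techniques

**1. Balancing the activation patterns.** Lemma 1 reweights the patterns so that no sample has excessive leverage. It supplies both the weights of the algorithm and the shape of the hardest initial error.

**2. Spectral edges.** The algorithm is a preconditioned conjugate gradient method. Lemma 2 locates all but a bounded number of the eigenvalues that govern it.

**3. Exact conditioning.** Lemmas 3–5 describe what an adaptive query reveals. They give a linear recursion for the expected inverse error.

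We fix notation in Appendix B and state the lemmas in Appendix C. Theorem 2 is proved in Appendix D and Theorem 1 in Appendix E. The lemmas and Proposition 1 are proved in Appendix F.

## B Notations

We write $P_{\mathcal S}$ and $P_{\mathcal S}^\perp$ for the orthogonal projections onto a subspace and its complement. The law $\mathsf W_n(m)$ is the standard $n\times n$ Wishart law with $m$ degrees of freedom.

For $\nu\ge0$, let $\mathcal A(n,\nu)$ be the law on $n\times n$ matrices with density proportional to $|\det A|^\nu e^{-\|A\|_F^2/2}$. Equivalently, $A=OH^{1/2}$, where $O$ is Haar orthogonal and $H\sim\mathsf W_n(n+\nu)$ is independent of $O$. We let $\mathcal A(n,\infty)$ denote Haar measure.

Fix $E\in\mathbb R^{d\times r}$ with orthonormal columns, and let $\mathcal E$ be their span. Suppose $\mathcal S\cap\mathcal E=\{0\}$. Call $D\in\mathbb R^{d\times r}$ *dual to $\mathcal S$* if $E^TD=I$ and $P_{\mathcal S}D=0$. Put

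$$V_{\mathcal S}=E^TP_{\mathcal S}^\perp E,\qquad D_{\mathcal S}=P_{\mathcal S}^\perp E\,V_{\mathcal S}^{-1},\qquad \varphi(\mathcal S)=\|D_{\mathcal S}\|_F^2=\operatorname{tr}V_{\mathcal S}^{-1}.$$

The matrix $D_{\mathcal S}$ is dual to $\mathcal S$, and its columns lie in $\mathcal S+\mathcal E$. Any other dual differs from it by a matrix with columns orthogonal to $\mathcal S+\mathcal E$. So $D_{\mathcal S}$ is the dual of least norm. In particular, for $\mathcal S\subset\mathcal T$,

$$P_{\mathcal S+\mathcal E}(D_{\mathcal T}-D_{\mathcal S})=0,\qquad \|D_{\mathcal T}-D_{\mathcal S}\|_F^2=\varphi(\mathcal T)-\varphi(\mathcal S).\tag{3}$$

Finally, set $\psi(\mathcal S)=(d-r-1-\dim\mathcal S)\,\varphi(\mathcal S)$.

## C Preliminary lemmas

We use three standard Gaussian facts.

**(G1)** Given finitely many adaptively chosen linear functionals of a standard Gaussian vector, its projection onto their common kernel is standard Gaussian there.

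**(G2)** If $Y$ is an $n\times j$ standard Gaussian matrix and $n>j+1$, then $\mathbb E(Y^TY)^{-1}=I/(n-j-1)$. If $j\le n/2$, each fixed moment of $n/\sigma_{\min}(Y)^2$ is bounded for large $n$.

**(G3)** If $Z$ is Gaussian with covariance $\Gamma$ and any mean, then $\mathbb P(\|Z\|^2<\operatorname{tr}\Gamma-2\|\Gamma\|_F\sqrt u)\le e^{-u}$. This combines Anderson's inequality with Lemma 1 of Laurent and Massart (2000).

The first lemma is a one-sided form of the radial isotropy theorem of Barthe (1998) and Forster (2002).

**Lemma 1 (Balancing).** *Let $b_1,\dots,b_m$ span $\mathbb R^r$, and let $c_i,\delta>0$. Suppose $\sum_{i:b_i\notin\Lambda}c_i\ge(1+\delta)(r-\dim\Lambda)$ for every subspace $\Lambda$. Then there are $\omega_i\in[\omega_0,1]$ such that $Q=\sum_i\omega_ib_ib_i^T$ satisfies $\omega_ib_i^TQ^{-1}b_i\le c_i$ for all $i$. The constant $\omega_0>0$ depends only on $\delta$, the $b_i$ and a lower bound on the $c_i$.*

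**Lemma 2 (Spectral edges).** *Let $J_1,J_2$ be independent centered Gaussian matrices of size $O(d)$, with the same number of columns. Suppose the covariance matrix of their entries has norm $O(1/d)$. Suppose also that, for fixed $q_1,q_2\in(0,1)$,*

$$\|\mathbb EJ_i^TJ_i-I\|=o(1),\qquad \|\mathbb EJ_iJ_i^T\|\le q_i+o(1).$$

*Put $h=\sqrt{\rho(q_1,q_2)}$. With probability $1-o(1)$, every unit vector $v$ satisfies $c\le\|J_iv\|\le C$ and*

$$\frac{1-h}{1-q_2}-o(1)\le\frac{\|J_1v\|}{\|J_2v\|}\le\frac{1+h}{1-q_2}+o(1).$$

**Lemma 3 (Deflation).** *Let $A\sim\mathcal A(n,\nu)$, and let $w,u,z$ be related by $u=Aw$ and $z=A^Tu$. Prescribe one of $w,u,z$ as a fixed nonzero vector, and put $i=0,1,2$ respectively. Given all three vectors, the compression of $A$ to a map $w^\perp\to u^\perp$ has law $\mathcal A(n-1,\nu+i)$.*

The next lemma is the duality of the matrix $t$ distribution (Dickey, 1967).

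**Lemma 4 (Inverse Wishart image).** *Let $H\sim\mathsf W_n(n+\nu)$, and let $\mathcal S$ be a fixed subspace of dimension $s$. In the decomposition $\mathcal S\oplus\mathcal S^\perp$, the subspace $H^{-1}\mathcal S$ is distributed as the column space of $Y=\binom{\Pi^{1/2}}{\Gamma}$. Here $\Pi\sim\mathsf W_s(\nu+2s)$, and $\Gamma$ is an independent standard Gaussian matrix.*

Call a random subspace $\mathcal S'\supset\mathcal S$ a *blind extension* of $\mathcal S$ if its law is invariant under orthogonal maps that fix $\mathcal S$ pointwise.

**Lemma 5 (Extension).**

*(a) Let $\mathcal S\subset\mathcal T$, and let $D$ be dual to $\mathcal S$ with columns in $\mathcal T+\mathcal E$. If $Y'=P^\perp_{\mathcal T+\mathcal E}Y$ has full column rank, then*

$$\varphi(\mathcal S+\operatorname{col}Y)\le\|D\|_F^2+\operatorname{tr}\big[D^TY(Y'^TY')^{-1}Y^TD\big].\tag{4}$$

*(b) If $\mathcal S'$ is a blind extension of $\mathcal S$ and $\dim\mathcal S'<d-r-1$, then $\mathbb E\psi(\mathcal S')\le\psi(\mathcal S)$.*

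## D Proof of Theorem 2

Choose $\beta'>\beta$ with $\rho(\beta',d/M)<\rho_+$. Write $x_n=\Sigma^{1/2}\xi_n$ and $\tilde X=\tilde\Xi\Sigma^{1/2}$. Let $\xi_n^\parallel$ be the projection of $\xi_n$ onto the $K$-dimensional column space of $\Sigma^{1/2}W^{(0)}$. These projections determine the kept samples, their patterns and the weights.

**Step 1: The weights.** A sample is kept with pattern $a\ne0$ with probability at least $p_a-C(\eta+\varepsilon)$. Note that $\beta'N/d>\alpha_0$. So for small $\eta$ and $\varepsilon_0$, the hypothesis of Lemma 1 holds with a fixed $\delta>0$, with probability $1-o(1)$. Then $cI\preceq Q\preceq CI$.

Each pattern class has probability bounded below. Hence, with probability $1-o(1)$, the empirical second moment of $\xi_n^\parallel$ in each class also lies between $cI$ and $CI$. We condition on the $\xi_n^\parallel$ and on these events.

Set $b_a=\sqrt{\omega_a/N_a}\,Q^{-1/2}a$. Then

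$$\sum_aN_ab_ab_a^T=I,\qquad d\|b_a\|^2\le\beta'.\tag{5}$$

Use the variable $\Delta=\Sigma^{1/2}(W-W^*)Q^{1/2}$, and define

$$J_1\Delta=(\xi_n^T\Delta b_{a_n})_{n\text{ kept}},\qquad J_2\Delta=\tilde\Xi\Delta/\sqrt M.$$

The Hessian of $\hat f$ is $J_1^TJ_1$, and the Hessian of the pseudo-label term is $J_2^TJ_2$.

**Step 2: The spectrum.** Split $\Delta=\Delta_\parallel+\Delta_\perp$ according to the same column space. The matrices $\Delta_\perp$ form a subspace of codimension $K^2$. On it, (5) shows that $J_1,J_2$ satisfy Lemma 2 with $q_1=\beta'$ and $q_2=d/M$. By interlacing, all but $2K^2$ eigenvalues of $(J_2^TJ_2)^{-1}J_1^TJ_1$ lie in an interval $[\lambda_-,\lambda_+]$ with

$$\sqrt{\lambda_+/\lambda_-}=\frac{1+h}{1-h}+o(1),\qquad h^2=\rho(\beta',d/M).$$

We next bound the other eigenvalues away from zero. Within each pattern class, $J_1\Delta_\parallel$ lies in a fixed $K$-dimensional subspace. Project these subspaces out. By rotation invariance within each class, what remains of $J_1\Delta$ has the law of $J_1\Delta_\perp$ with $K$ fewer samples per class. Lemma 2 then gives $\|J_1\Delta\|\ge c\|\Delta_\perp\|_F$ for all $\Delta$.

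By (5) and the second-moment bounds, $\|J_1\Delta_\parallel\|\asymp\|\Delta_\parallel\|_F$. So we also have $\|J_1\Delta\|\ge c\|\Delta_\parallel\|_F-C\|\Delta_\perp\|_F$. Together these give $\|J_1\Delta\|\asymp\|\Delta\|_F$. The same holds for $J_2$, because $M/d>1$.

**Step 3: Convergence.** Consider conjugate gradients on $\hat f$ with preconditioner $J_2^TJ_2$. Its next iterate minimizes $\hat f$ over an affine Krylov space that contains the affine hull in (S4). By the three-term recurrence, that iterate lies in the hull. By induction, the two methods coincide.

Let $\Delta_\infty$ minimize $\hat f$. For $t\ge2K^2$, take the normalized Chebyshev polynomial of degree $t-2K^2$ for $[\lambda_-,\lambda_+]$. Multiply it by $1-\lambda/\lambda_i$ for each eigenvalue $\lambda_i$ outside the interval. These factors are bounded on the interval, by Step 2. The polynomial bound for conjugate gradients now gives

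$$\|\Delta_t-\Delta_\infty\|_F^2\le C\rho_+^t\|\Delta_0-\Delta_\infty\|_F^2.\tag{6}$$

For $t<2K^2$, this holds because $\hat f$ does not increase.

**Step 4: The limit point.** The residual $a_n^TW^{*T}x_n-Ky_n$ of a kept sample comes only from neurons whose sign differs under $W^{(0)}$ and $W^*$. Its absolute value is at most

$$\zeta_n=\sum_j|u_{nj}|\,\mathbf 1\{|u_{nj}|\ge\eta\},\qquad u_{nj}=(w_j^*-w_j^{(0)})^Tx_n.$$

Unconditionally, $u_{nj}$ is a centered Gaussian with variance at most $\varepsilon^2$. So $\mathbb E\zeta_n^2$ and $\mathbb E\zeta_n^4$ are at most $Ce^{-2c/\varepsilon^2}$. By Chebyshev's inequality, $\hat f(W^*)\le Ce^{-c/\varepsilon^2}$ with probability $1-o(1)$. If $\varepsilon\le\eta/\sqrt{4\log N}$, a union bound shows that all $\zeta_n$ vanish with probability $1-o(1)$.

Finally, $c\|\Delta_\infty\|_F^2\le\|J_1\Delta_\infty\|^2\le2\hat f(W^*)$. With (6), this proves the theorem. ∎

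## E Proof of Theorem 1

Write $\rho=\rho(\beta,\gamma)$. We fix a small $\delta>0$, and then take $c$ and $\varepsilon_0$ small in terms of $\delta$.

### E.1 The hard instances

Let $\Lambda$ attain the maximum in (2), and put $r=K-\dim\Lambda$. Apply Lemma 1 to the images of the patterns $a\notin\Lambda$ in $\mathbb R^K/\Lambda$, with $c_a=(1+\delta/K)\alpha_0p_a$. Its hypothesis holds by the definition of $\alpha_0$.

Choose coordinates on the quotient in which $Q=I$. Let $L\in\mathbb R^{r\times K}$ be the quotient map, and put $\hat b_a=La/\|La\|$. The matrix $\sum_ac_a\hat b_a\hat b_a^T$ dominates $I$ and has trace at most $r+\delta$. So its norm is at most $1+\delta$, and

$$\sum_{a\notin\Lambda}p_a\hat b_a\hat b_a^T\preceq(\alpha_0^{-1}+\delta)I.\tag{7}$$

Rescale $L$ so that $\|L\|_F=1$. Choose $\Omega_0\in\mathbb R^{d\times K}$ with $E^T\Omega_0=0$ and $\Omega_0^T\Omega_0=G-\varepsilon^2L^TL$. Set

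$$\Omega^*=\Omega_0+\varepsilon EL.$$

Then $\Omega^{*T}\Omega^*=G$ and $\|\Omega^*-\Omega_0\|_F=\varepsilon$. A standard Gaussian input has different patterns under $\Omega_0$ and $\Omega^*$ with probability at most $C\varepsilon$.

Each case of the theorem reduces to the following game. Draw $A\sim\mathcal A(d,\nu)$ and an independent $N\times d$ standard Gaussian matrix $\Xi$, where $\gamma=d/(d+\nu)$. The algorithm has no unlabeled data and faces

$$X=\Xi A^{-1},\qquad W^{(0)}=A\Omega_0,\qquad W^*=A\Omega^*.\tag{8}$$

*Case (i).* Draw a $d\times d$ standard Gaussian matrix $B$, and use the instance $((BB^T)^{-1},B\Omega^*,B\Omega_0)$. Put $S=(I+\tilde X^T\tilde X)^{1/2}$. Given $\tilde X$, the density of $B$ is proportional to $|\det B|^Me^{-\|SB\|_F^2/2}$. So $A=SB$ has law $\mathcal A(d,M)$ and is independent of $\tilde X$. The known change of coordinates $W\mapsto SW$ gives (8), with $\tilde X$ acting as private randomness.

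*Case (ii).* Use the instance $(I,\Omega^*,\Omega_0)$. Put $A=O(\tilde X^T\tilde X)^{1/2}$, with $O$ an independent Haar matrix. Then $A\sim\mathcal A(d,M-d)$, and $\tilde XA^{-1}$ is independent of $A$. Since the algorithm is coordinate-free, we may replace each input $x$ by $A^{-T}x$. This gives (8).

*Case (iii).* Use $(I,A\Omega^*,A\Omega_0)$ with $A$ Haar, so that $\nu=\infty$. The unlabeled data are independent of everything else.

### E.2 An observer of the game

Let $\mathcal U\subset\mathbb R^d$ start as the column space of $W^{(0)}$, and let $\mathcal F\subset\mathbb R^N$ start as $\{0\}$. Each pass has three stages:

- **(a)** The columns of the forward query are added to $\mathcal U$.
- **(b)** The columns of the backward query $F$ are added to $\mathcal F$.
- **(c)** The columns of the answer $A^{-T}\Xi^TF$ are added to $\mathcal U$.

We treat the output $\hat W$ as stage (a) of pass $T+1$. At all times, define

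$$\mathcal W=A^{-1}\mathcal U,\qquad \mathcal G=\mathcal W+A^T\mathcal U+\Xi^T\mathcal F.$$

All these subspaces have dimension at most $2K+4k(T+1)$. By the choice of $c$, this is as small a fraction of $d$ as we wish. Let $\mathcal W_t,\mathcal G_t$ be their values at the end of stage (b) of pass $t$, and let $\mathcal W_{T+1}$ be the final value of $\mathcal W$.

An observer knows the private randomness and these subspaces. It also knows $A^{-1}$ and $A^T$ on $\mathcal U$, $\Xi$ on $\mathcal W+\mathcal E$, and $\Xi^T$ on $\mathcal F$. When $\mathcal U$ grows, it first learns the new values of $A^{-1},A^T$, and then those of $\Xi$. The observer knows everything that the algorithm has seen.

Each disclosure is a function of the past and of only one of $A$ and $\Xi$. So these two matrices remain conditionally independent. By (G1), the undisclosed block $P_{\mathcal F}^\perp\Xi P^\perp_{\mathcal W+\mathcal E}$ remains standard Gaussian.

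As a map from $\mathcal W\oplus\mathcal W^\perp$ to $\mathcal U\oplus\mathcal U^\perp$,

$$A=\begin{pmatrix}A_{11}&A_{12}\\0&A'\end{pmatrix},$$

and the observer knows $A_{11}$ and $A_{12}$. We claim that conditionally

$$A'\sim\mathcal A(d-\dim\mathcal W,\nu'),\qquad \nu\le\nu'\le\nu+2\dim\mathcal W.\tag{9}$$

To see this, add vectors one at a time and apply Lemma 3. The initial disclosures are its case $i=0$. For a new forward direction $u\perp\mathcal U$, learning $A^{-1}u$ and $A^Tu$ is equivalent to learning $A'^{-1}u$ and $A'^Tu$. This is the case $i=1$.

In stage (c), use $\mathbb R^d=A^T\mathcal U\oplus\mathcal W^\perp$ to write $\Xi^Tf=A^Tu_0+z$. The observer knows $u_0\in\mathcal U$ and $z\in\mathcal G\cap\mathcal W^\perp$. If $z\ne0$, the new direction of $\mathcal U$ is $A'^{-T}z$, and the new direction of $\mathcal W$ is $(A'^TA')^{-1}z$. This is the case $i=2$, and (9) follows.

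The law of $A'$ is invariant under orthogonal maps of $\mathcal W^\perp$. Hence stage (a) extends both $\mathcal W$ and $\mathcal G$ blindly, and stage (c) extends $\mathcal G$ blindly. Likewise, the initial $\mathcal G$ is a blind extension of $\operatorname{col}\Omega_0$.

### E.3 The limit set by the unlabeled data

Put $s_t=\mathbb E\varphi(\mathcal W_t)$ and $s_t'=\mathbb E\varphi(\mathcal G_t)$.

**Lemma 6.** *For $t\le T$,*

$$s_{t+1}\le(1+\delta)^2\rho^{-2}\big[\gamma s_t+(1-\gamma)\beta^2s_t'\big].\tag{10}$$

*Moreover, $\mathbb E\varphi(\mathcal W_t)^2\le C^t$, with $C$ independent of $c$.*

*Proof.* Condition on the observer's knowledge at the end of stage (b), and first let $\nu<\infty$. Put $\mathcal S=\mathcal G\cap\mathcal W^\perp$ and $s=\dim\mathcal S$. After stage (c), the new $\mathcal W$ is contained in $\mathcal W+(A'^TA')^{-1}\mathcal S$. By (9), we may represent the second summand by the matrix $Y$ of Lemma 4.

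Apply (4) to the pair $\mathcal W\subset\mathcal G$, with

$$D=\frac{\gamma D_{\mathcal W}+(1-\gamma)\beta D_{\mathcal G}}{\rho}.$$

The coefficients sum to one, so $D$ is dual to $\mathcal W$. The matrix $Y'$ is standard Gaussian with $n=d-r-\dim\mathcal G$ rows, and it is independent of $Y^TD$. By (G2), the expectation of the right side of (4) is

$$\|D\|_F^2+\frac{(\nu'+2s)\|P_{\mathcal G}D\|_F^2+s\|P_{\mathcal G}^\perp D\|_F^2}{n-s-1}\le(1+\delta)\Big[\gamma^{-1}\|P_{\mathcal G}D\|_F^2+\|P^\perp_{\mathcal G}D\|_F^2\Big].$$

Since $P_{\mathcal G}D_{\mathcal G}=0$, the bracket multiplied by $\rho^2$ equals

$$\gamma\|P_{\mathcal G}D_{\mathcal W}\|_F^2+\|\gamma P^\perp_{\mathcal G}D_{\mathcal W}+(1-\gamma)\beta D_{\mathcal G}\|_F^2.$$

By convexity, this is at most $\gamma\varphi(\mathcal W)+(1-\gamma)\beta^2\varphi(\mathcal G)$.

If $\nu=\infty$, then $\rho=\beta$ and the new $\mathcal W$ lies in $\mathcal G$, so the same bound holds. By Lemma 5(b), the following stage (a) costs at most another factor $1+\delta$. This proves (10).

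For the second moment, apply (4) with $D=D_{\mathcal W}$. Each stage that enlarges $\mathcal W$ multiplies $\varphi(\mathcal W)$ by at most $1+\|Y\|^2/\sigma_{\min}(Y')^2$. Here $Y'$ is conditionally standard Gaussian, with at least $d/2$ rows and at most $d/4$ columns. When $Y$ is Gaussian, as in stage (a), or comes from Lemma 4, this factor has a bounded conditional fourth moment.

The remaining case is stage (c) with $\nu=\infty$. There $Y=\Xi^TF$, where $F$ is an orthonormal basis of the new backward directions, and we condition before stage (b). The factor is at most $(1+\|\Xi\|^2/d)(1+d/\sigma_{\min}(Y')^2)$. Since $\mathbb E(1+\|\Xi\|^2/d)^{4t}\le C^t$ for $t\le d$, Cauchy–Schwarz finishes the proof. ∎

### E.4 The limit set by the labeled data

Define

$$R=\|P_{\mathcal F}^\perp\Xi D_{\mathcal W}\|_F^2,$$

and let $R_t$ be its value at the end of stage (b) of pass $t$. The next lemma shows that a backward query increases $\psi(\mathcal G)$, on average, by no more than it removes from $R$.

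**Lemma 7.** *The process $\psi(\mathcal G)+R-N\varphi(\mathcal W)$ is a supermartingale for the observer. In particular,*

$$\mathbb E\psi(\mathcal G_t)\le dr+\mathbb E\big[N\varphi(\mathcal W_t)-R_t\big].\tag{11}$$

*Proof.* In stages (a) and (c), the extension of $\mathcal G$ is blind. So $\psi(\mathcal G)$ does not increase in expectation. The new subspace $\mathcal W'$ is determined before $\Xi$ is disclosed on it. By (3), the matrix $P_{\mathcal F}^\perp\Xi(D_{\mathcal W'}-D_{\mathcal W})$ involves only the undisclosed block. Hence the expected increase of $R$ is

$$(N-\dim\mathcal F)\big(\varphi(\mathcal W')-\varphi(\mathcal W)\big),$$

which is at most the increase of $N\varphi(\mathcal W)$.

In stage (b), add one unit vector $f\perp\mathcal F$ at a time. Then $R$ decreases by $\|b\|^2$, where $b=D_{\mathcal W}^T\Xi^Tf$ is known to the observer. The vector $\zeta=P^\perp_{\mathcal W+\mathcal E}\Xi^Tf$ is standard Gaussian on its subspace. By (3),

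$$D_{\mathcal G}^T\Xi^Tf=b+(D_{\mathcal G}-D_{\mathcal W})^T\zeta.$$

This vector has mean square at most $\|b\|^2+\varphi(\mathcal G)$. It is independent of $P^\perp_{\mathcal G+\mathcal E}\zeta$, which is standard Gaussian in dimension $n=d-r-\dim\mathcal G$. By (4) and (G2), the new subspace $\mathcal G'$ satisfies

$$\mathbb E\varphi(\mathcal G')\le\varphi(\mathcal G)+\frac{\|b\|^2+\varphi(\mathcal G)}{n-2}.$$

Multiplying by $n-2$ gives $\mathbb E\psi(\mathcal G')\le\psi(\mathcal G)+\|b\|^2$.

Initially $\varphi(\mathcal W)=r$, $\mathbb ER=Nr$ and $\mathbb E\psi(\mathcal G)\le dr$. Integrability follows from Lemma 6 and the bounds above. This proves (11). ∎

The algorithm cannot remove most of $R$, because a label reveals only one linear combination of the preactivations of its sample.

**Lemma 8.** *There is $c_1>0$, independent of $c$, such that for each $t\le T$, with probability at least $1-Ce^{-c_1N}$,*

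$$R_t\ge N(1-\alpha_0^{-1}-4\delta)\,\varphi(\mathcal W_t).$$

*Proof.* This proof uses a different conditioning from the observer's. Fix $A$, $\Xi\Omega_0$ and the private randomness, but not $\Xi E$.

Call an assignment of patterns $(a_1,\dots,a_N)$ *admissible* if it meets two conditions. It differs from the patterns of $\Xi\Omega_0$ in at most $\tau N$ rows, and its frequencies are within $\delta$ of $(p_a)$ in $\ell_1$. Choose $\tau>0$ so that there are at most $e^{\delta^2N/8}$ admissible assignments. For small $\varepsilon_0$, the true assignment is admissible outside an event of exponentially small unconditional probability.

For a fixed admissible assignment, run the algorithm on the linear labels $\xi_n^T\Omega^*a_n/K$, where $\xi_n^T$ is row $n$ of $\Xi$. For the true assignment, this is the true run. So it suffices to bound the failure probability of each such run by $e^{-\delta^2N/4}$.

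In such a run, the labels, $\Xi$ on $\mathcal W$, and $\Xi^T$ on $\mathcal F$ are adaptively chosen linear functionals of $\Xi$. Condition on them at the end of stage (b). Abbreviate $e=P_{\mathcal W}^\perp E$, $V=V_{\mathcal W}$, $D=D_{\mathcal W}$, $\varphi=\varphi(\mathcal W)$ and $b_n=La_n$. The common kernel of the functionals contains every $\Delta\in\mathbb R^{N\times d}$ such that

1. row $n$ of $\Delta$ lies in $\operatorname{col}e$ and is orthogonal to $eb_n$, for every $n$; and
2. $P_{\mathcal F}\Delta=0$.

Consider the map $\Delta\mapsto\Delta D$ on the matrices that satisfy the first condition. If $b_n=0$, row $n$ contributes $\varphi$ to its squared Hilbert–Schmidt norm. Otherwise it contributes

$$\varphi-\frac{\|D^Teb_n\|^2}{\|eb_n\|^2}=\varphi-\frac{\|b_n\|^2}{b_n^TVb_n}\ge\varphi-\hat b_{a_n}^TV^{-1}\hat b_{a_n},$$

by Cauchy–Schwarz. By (7) and admissibility, the total is at least $N(1-\alpha_0^{-1}-2\delta)\varphi$.

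The second condition imposes at most $r\dim\mathcal F\le\delta N$ linear constraints. Each lowers the total by at most $\|D\|^2\le\varphi$. Under it, $\Delta D=P_{\mathcal F}^\perp\Delta D$.

By (G1), the matrix $P_{\mathcal F}^\perp\Xi D$ is therefore conditionally Gaussian, with a covariance $\Gamma$ satisfying

$$N(1-\alpha_0^{-1}-3\delta)\varphi\le\operatorname{tr}\Gamma\le N\varphi,\qquad\|\Gamma\|\le\varphi.$$

Thus $\|\Gamma\|_F\le\sqrt N\varphi$. Apply (G3) with $u=\delta^2N/4$. ∎

### E.5 Completing the proof

By Cauchy–Schwarz and Lemma 6, the exceptional event of Lemma 8 contributes at most $N\,C^{t}e^{-c_1N/2}$ to (11). This is at most $1$ when $T\le cd$ and $c$ is small. Hence

$$(1-\delta)d\,s_t'\le dr+1+N(\alpha_0^{-1}+4\delta)s_t.$$

Since $N/(\alpha_0d)=1/\beta$, this gives $s_t'\le(1+C\delta)s_t/\beta+C$. Substituting into (10) and using $\gamma+(1-\gamma)\beta=\rho$, we get

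$$s_{t+1}\le\frac{1+C\delta}{\rho}\,s_t+C,$$

where $C$ does not depend on $\delta$. Also $s_1\le(1+\delta)r$. Choose $\delta$ so that $(1+C\delta)/\rho<1/\rho_-$. Since $\rho_-\le1$, summing the geometric series gives

$$s_{T+1}\le C\rho_-^{-T}.\tag{12}$$

It remains to pass to the generalization error. Let $\mathcal W=\mathcal W_{T+1}$, and let $\xi$ be a fresh whitened input with label $y$ and pattern $a$. The prediction depends on $\xi$ only through $P_{\mathcal W}\xi$. Put $\bar a=\mathbb E[a\mid P_{\mathcal W}\xi]$. Bessel's inequality and Gaussian integration by parts give

$$\operatorname{Var}(y\mid P_{\mathcal W}\xi)\ge\big\|\mathbb E[y\,P_{\mathcal W}^\perp\xi\mid P_{\mathcal W}\xi]\big\|^2=\frac{\varepsilon^2}{K^2}\|P_{\mathcal W}^\perp EL\bar a\|^2\ge\frac{\varepsilon^2\|L\bar a\|^2}{K^2\varphi(\mathcal W)}.$$

The pattern of $\xi$ under $\Omega_0$ is a function of $P_{\mathcal W}\xi$, so $\mathbb E\|\bar a-a\|^2\le C\varepsilon$. Also $\mathbb E\|La\|^2\ge\lambda_{\min}(\mathbb Eaa^T)>0$. For small $\varepsilon_0$ we obtain $I(\hat g)\ge c\,\varepsilon^2/\varphi(\mathcal W)$.

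By (12), $\mathbb E[\varepsilon^2/I(\hat g)]\le C\rho_-^{-T}$. This holds on average over the instances of Section E.1, and hence for one of them. Markov's inequality proves the theorem. ∎

## F Proof of preliminary lemmas

### F.1 Proof of Lemma 1

Minimize the convex function

$$\Phi(s)=\log\det\Big(\sum_ie^{-s_i}b_ib_i^T\Big)+\sum_ic_is_i\qquad\text{over }s\ge0.$$

For a given $s$, choose a basis $\mathcal B$ greedily in increasing order of $s_i$. The number of its members with $s_i>u$ is the codimension of $\operatorname{span}\{b_i:s_i\le u\}$. By hypothesis, this is at most $(1+\delta)^{-1}\sum_{s_i>u}c_i$. Integrating over $u\ge0$ gives $\sum_{i\in\mathcal B}s_i\le(1+\delta)^{-1}\sum_ic_is_i$.

Keeping only the basis terms in the determinant, we get

$$\Phi(s)\ge-C+\frac{\delta}{1+\delta}\sum_ic_is_i.$$

So a minimizer exists, and comparison with $\Phi(0)$ bounds it. At the minimizer, $\partial_i\Phi\ge0$ for all $i$. With $\omega_i=e^{-s_i}$, this is the claimed inequality. ∎

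### F.2 Proof of Lemma 2

We use Theorem 2.1 of Bandeira, Boedihardjo and van Handel (2023), in the following form. Let $Z=Z_0+\sum_jg_jZ_j$ be a self-adjoint $n\times n$ matrix, with independent standard Gaussians $g_j$. Let $Z^{\rm free}$ be obtained by replacing the $g_j$ with free semicircular variables. Put $\sigma^2=\|\sum_{j\ge1}Z_j^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries. With probability at least $1-e^{-u^2}$, every eigenvalue of $Z$ is within

$$C\big(\sqrt{v\sigma}\,(\log n)^{3/4}+vu\big)$$

of the spectrum of $Z^{\rm free}$.

Write $J_i=\sum_jg_{ij}B_{ij}$. Realize the semicircular variables on Fock space as $\ell_{ij}+\ell_{ij}^*$, where the $\ell_{ij}$ are isometries with mutually orthogonal ranges.

The operator $\sum_jB_{ij}\otimes\ell_{ij}$ preserves norms up to a factor $1+o(1)$. The operator $\sum_jB_{ij}\otimes\ell_{ij}^*$ has norm at most $\sqrt{q_i}+o(1)$. It factors through the projection $I\otimes\sum_j\ell_{ij}\ell_{ij}^*$, and these projections are orthogonal for $i=1,2$. So for each unit vector $x$ there are $t_1,t_2\ge0$ with $t_1^2+t_2^2\le1$ and

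$$\big|\|J_i^{\rm free}x\|-1\big|\le\sqrt{q_i}\,t_i+o(1).$$

For bounded $\theta\ge0$, it follows that

$$\big|\|J_1^{\rm free}x\|-\theta\|J_2^{\rm free}x\|-(1-\theta)\big|\le\sqrt{q_1+\theta^2q_2}+o(1).$$

The inequality $(1-\theta)^2>q_1+\theta^2q_2$ holds exactly when $\theta$ lies outside $\mathcal I=\big[\frac{1-h}{1-q_2},\frac{1+h}{1-q_2}\big]$. For such $\theta$, the free version of $J_1^TJ_1-\theta^2J_2^TJ_2$ is definite, with bounded inverse. This matrix is the Schur complement of the lower diagonal blocks in

$$Z_\theta=\begin{pmatrix}0&J_1^T&\theta J_2^T\\J_1&-I&0\\\theta J_2&0&I\end{pmatrix}.$$

Hence $Z_\theta^{\rm free}$ has a bounded inverse.

Here $\sigma=O(1)$ and $v=O(d^{-1/2})$. By the cited theorem, with probability $1-o(1)$, both $Z_\theta$ and $Z_\theta^{-1}$ have bounded norm. A finite net extends this to any compact set of $\theta$ disjoint from $\mathcal I$.

Taking $\theta=0$ bounds the singular values of $J_1$ above and below. Exchanging the indices does the same for $J_2$. The extreme values of $\|J_1x\|/\|J_2x\|$ are therefore bounded. They are values of $\theta$ at which $Z_\theta$ is singular, so they lie within $o(1)$ of $\mathcal I$. ∎

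### F.3 Proof of Lemma 3

For $\nu=\infty$, the claim is the invariance of Haar measure. Assume $\nu<\infty$.

Suppose $w$ is prescribed, and condition on $u$. In orthonormal bases that begin with the directions of $w$ and $u$, the matrix $A$ is block upper triangular. Its determinant is a known multiple of the determinant of the compression. The density therefore factorizes, and the compression has law $\mathcal A(n-1,\nu)$ independently of the first row. That row determines $z$.

Suppose $u$ is prescribed. The map $A\mapsto w=A^{-1}u$ has differential $-A^{-1}(dA)w$. Its Jacobian is $|\det A|^{-1}$ times a function of $w$. By the coarea formula, the law of $A$ given $w$ is $\mathcal A(n,\nu+1)$ conditioned on the linear equation $Aw=u$. The first case now applies.

Suppose $z$ is prescribed. Write $A=OH^{1/2}$, so that $w=H^{-1}z$. The map $H\mapsto w$ has differential $-H^{-1}(dH)w$. Its Jacobian is $(\det H)^{-1}=|\det A|^{-2}$ times a function of $w$. So the law of $A$ given $w$ is $\mathcal A(n,\nu+2)$ conditioned on $A^TAw=z$, with $w$ held fixed. The first case applies again. ∎

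### F.4 Proof of Lemma 4

The subspace $H^{-1}\mathcal S$ is the graph of $\Theta=-H_{22}^{-1}H_{21}$. Given $H_{22}\sim\mathsf W_{n-s}(n+\nu)$, the $s$ columns of $\Theta$ are independent with law $\mathcal N(0,H_{22}^{-1})$. Integrating out $H_{22}$ gives a density proportional to

$$\det(I+\Theta^T\Theta)^{-(n+\nu+s)/2}.$$

The column space of $Y$ is the graph of $\Gamma\Pi^{-1/2}$. Given $\Pi$, this matrix has $n-s$ independent rows with law $\mathcal N(0,\Pi^{-1})$. Integrating out $\Pi$ gives the same density, because $(\nu+2s)+(n-s)=n+\nu+s$. ∎

### F.5 Proof of Lemma 5

(a) The matrix $D-Y'(Y'^TY')^{-1}Y^TD$ is dual to $\mathcal S+\operatorname{col}Y$. Its two terms are orthogonal, so its squared norm is the right side of (4).

(b) Condition on $j=\dim\mathcal S'-\dim\mathcal S$. Then $\mathcal S'$ is distributed as $\mathcal S+\operatorname{col}Y$, where $Y$ has $j$ independent standard Gaussian columns in $\mathcal S^\perp$. Apply (a) with $\mathcal T=\mathcal S$ and $D=D_{\mathcal S}$, and put $n=d-r-\dim\mathcal S$. The matrices $Y^TD$ and $Y'$ are independent, so (G2) gives

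$$\mathbb E\varphi(\mathcal S')\le\Big(1+\frac{j}{n-j-1}\Big)\varphi(\mathcal S).$$

Multiply by $n-j-1$. ∎

### F.6 Proof of Proposition 1

Taking $\Lambda=\{0\}$ gives $\alpha_0\ge K$.

Any proper subspace $\Lambda$ misses some coordinate vector, say the $j$th. Let $z=W^{*T}x$. Given the other preactivations $z_{-j}$, at most one value of $a_j$ puts $a$ in $\Lambda$. So $\mathbb P(a\notin\Lambda)$ is at least the Bayes error of guessing the sign of $z_j$ from $z_{-j}$. That error is $\vartheta/\pi$, where

$$\sin^2\vartheta=\frac{\operatorname{Var}(z_j\mid z_{-j})}{\operatorname{Var}z_j}\ge\kappa^{-2}.$$

Hence $\alpha_0\le\pi\kappa K$.

If $G$ is diagonal, then $a$ is uniform on $\{0,1\}^K$. A subspace of codimension $m$ contains at most $2^{K-m}$ of these points, so its ratio in (2) is at most $m/(1-2^{-m})$. This bound increases with $m$, and it is attained at $\Lambda=\{0\}$. ∎
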